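# Linear Geometric ICA: Uniqueness, Convergence, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Geometric independent component analysis (ICA) recovers two mixing directions as medians of the angular distribution of the data. Theis, Jung, Puntonet, and Lang (2003) showed that these directions form a fixed point of the learning rule. They conjectured that for symmetric, unimodal, nongaussian sources there is just one other fixed point, and that kurtosis decides which is stable. We disprove both conjectures and then prove corrected versions for strongly supergaussian and strongly subgaussian sources, which need not be identically distributed. For every invertible mixing matrix, the FastGeo algorithm selects the true directions. In the supergaussian case they are also the unique global minimizer of the mean angular distance. For whitened data there are exactly two fixed points, and under a Lipschitz condition the online algorithm converges almost surely to the stable one from every start. Without whitening, a second stable fixed point can occur even for gaussian scale mixtures.**

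## 1 Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures, up to order and scale (Comon, 1994). The geometric approach of Puntonet and Prieto (1995) uses only the directions of the observations. In the plane, two lines compete for each sample, and the winner turns slightly toward it.

The theory of this method is due to Theis, Jung, Puntonet, and Lang (2003), cited below as TJPL. Their theorem 4 says that one of its fixed points separates the sources. Their theorem 5 says that there are only two fixed points, provided the sources are identically distributed and their angular density has exactly four extrema. They left three questions open. Their conjecture 1 asserts that there are two fixed points for all symmetric, unimodal, nongaussian sources. Their conjecture 2 asserts that exactly one is stable, and that the separating one is stable for positive kurtosis and unstable for negative kurtosis. Finally, they assumed convergence of the algorithm. Their batch algorithm FastGeo also rests on conjecture 2. Later papers treated overcomplete mixtures and median-based clustering (Theis, Lang, & Puntonet, 2004; Theis, Puntonet, & Lang, 2006), but to our knowledge the three questions have remained open.

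We show that both conjectures are false, and that a positive theory holds when kurtosis is replaced by strong super- and subgaussianity. These notions go back to Benveniste, Goursat, and Ruget (1980). Palmer, Kreutz-Delgado, and Makeig (2010) developed them to study local optima of ICA contrast functions. For two sources from the same class, not both gaussian, we prove the following:

- FastGeo is correct for every invertible mixing matrix, with no moment assumptions (theorem 1).
- There are exactly two fixed points, one stable and one unstable, if the data are whitened or the sources have the same law up to scale (theorem 2).
- In these cases the online algorithm converges almost surely to the stable fixed point, provided the angular density is positive and Lipschitz (theorem 4).

The same results hold under the hypothesis of theorem 5 of TJPL, which is therefore a special case. The counterexamples are in section 8.

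## 2 Basics

Let $X=AS$, where $A\in\mathrm{Gl}(2)$ and the sources $S_1,S_2$ are independent with even densities $\rho_1,\rho_2$. We identify the lines through the origin with the circle $\mathbb R/\pi\mathbb Z$, whose arc distance is denoted by $d$. Let $Y$ be the line through $X$, and let $\alpha=\{\alpha_1,\alpha_2\}$ be the lines through the columns of $A$. Separating the sources amounts to finding $\alpha$.

Put $e(\theta)=(\cos\theta,\sin\theta)^\top$ and
$$k(s)=2\int_0^\infty\rho_1(rs_1)\rho_2(rs_2)\,r\,dr .$$
This kernel is homogeneous of degree $-2$. The lines through $S$ and $X$ have the densities
$$g(\theta)=k(e(\theta)),\qquad \rho_Y(\varphi)=|\det A|^{-1}k(A^{-1}e(\varphi)).\tag{2.1}$$
The function $g$ is even and $\pi$-periodic. Values on the source axes are understood as limits, possibly infinite. These limits exist for the sources considered below.

For an unordered pair of lines $w=\{w_1,w_2\}$, write $d(\varphi,w)=\min_i d(\varphi,w_i)$. The *receptive field* of $w_i$ is the arc on which $w_i$ attains this minimum. Suppose the lines are distinct, and let $u_i$ be a unit vector on $w_i$. Then the field of $w_1$ consists of the lines through
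$$z_1u_1+z_2u_2,\qquad |z_2|\le|z_1|,\tag{2.2}$$
and its *borders* are the lines through $u_1\pm u_2$. The pair is a *fixed point* if each $w_i$ is the median of $\rho_Y$ on its field. This is the geometric convergence condition of TJPL.

We study two algorithms.

The *online algorithm* is the sign rule of sections 5 and 7 of TJPL. At time $t$ it draws an independent copy of $Y$ and turns the nearer line of the current pair $W(t)$ toward it by the angle $\eta(t)$. The deterministic learning rates satisfy $\eta(t)>0$, $\sum\eta(t)=\infty$, and $\sum\eta(t)^2<\infty$.

*FastGeo* finds all fixed points and evaluates
$$H(w)=\rho_Y(w_1)+\rho_Y(w_2).$$
It returns the fixed point with the largest $H$ for supergaussian sources and the one with the smallest $H$ for subgaussian sources. We analyze it with the exact density $\rho_Y$.

**Definition 1.** *Let $\rho$ be an even density and $\psi(t)=\rho(\sqrt t)$ for $t>0$. Then $\rho$ is strongly supergaussian if $\psi$ is positive and log-convex. It is strongly subgaussian if $\psi$ is log-concave, possibly with zeros, and $\psi(0+)>0$.*

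The first class contains all gaussian scale mixtures, among them the Laplace, logistic, Student, and symmetric stable laws. The second contains the uniform law. The density proportional to $e^{-|x|^p}$ belongs to the first class for $0<p\le2$ and to the second for $p\ge2$.

**Definition 2.** *The sources have type $\sigma\in\{+1,-1\}$ if one of the following holds.*

*(A) They are not both gaussian, and both are strongly supergaussian ($\sigma=+1$) or both are strongly subgaussian ($\sigma=-1$).*

*(B) After rescaling $S_2$, we have $\rho_1=\rho_2$, the function $g$ is continuous on $(0,\pi/2)$, and $\sigma g$ is strictly decreasing on $(0,\pi/4]$.*

Condition (B) covers theorem 5 of TJPL. Indeed, if $\rho_1=\rho_2$, then $g$ is symmetric about every multiple of $\pi/4$. An extremum inside $(0,\pi/4)$ would thus give four extrema of the same kind in $[0,\pi)$.

## 3 Energy of the Geometric Algorithm

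Assume in this section that $\rho_Y>0$ almost everywhere, as is the case for sources of either type. As usual in vector quantization (see Cottrell, Fort, & Pagès, 1998), we introduce the energy
$$V(w)=E\,d(Y,w).$$
Let $F(\varphi)=\int_0^\varphi\rho_Y$ for $\varphi\in\mathbb R$, so that $F(\varphi+\pi)=F(\varphi)+1$. Represent a pair by numbers $w_1\le w_2\le w_1+\pi$, and put $b=(w_1+w_2)/2$. The receptive fields are $[b-\pi/2,b]$ and $[b,b+\pi/2]$. The expected step of the online algorithm is $\eta(t)h(w)$, where
$$\begin{aligned}h_1(w)&=F(b-\pi/2)+F(b)-2F(w_1),\\ h_2(w)&=F(b)+F(b+\pi/2)-2F(w_2).\end{aligned}\tag{3.1}$$
The fixed points are the zeros of $h$.

Call $w$ *balanced* if $F(w_2)-F(w_1)=1/2$. This is equivalent to $h_1=h_2$, so every fixed point is balanced.

**Lemma 1.** *On pairs of distinct lines, $\nabla V=-h$. Every global minimizer of $V$ is a fixed point. The balanced pairs form a closed curve $w(b)$, $b\in\mathbb R/\frac\pi2\mathbb Z$. The function $U(b)=V(w(b))$ is $C^1$, and its critical points correspond exactly to the fixed points.*

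**Proof.** Differentiation under the expectation gives $\nabla V=-h$. If the two lines coincide, moving one of them strictly lowers $V$. Hence a minimizer consists of distinct lines and is a zero of $h$.

For balanced pairs, $w_2=F^{-1}(F(w_1)+1/2)$ increases continuously with $w_1$. So $w_1$ and $w_2$ are increasing functions of $b$ with sum $2b$, and in particular they are Lipschitz. Adding $\pi/2$ to $b$ gives the same unordered pair. Almost everywhere,
$$U'=-h_1w_1'-h_2w_2'=-2h_1(w(b)).$$
Since $U$ is Lipschitz and the right side is continuous, this holds everywhere. ∎

The mean motion of the algorithm is thus gradient descent. We call a fixed point *stable* if it is a strict local minimum of $V$, and *unstable* if it is not a local minimum.

The first assertion of the next lemma is theorem 3 of TJPL.

**Lemma 2.** *The pair $\alpha$ is a fixed point. If $X$ is gaussian, then $V$ is constant on the balanced pairs.*

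**Proof.** Write $X=Z_1u_1+Z_2u_2$. If $Z_1,Z_2$ are independent and symmetric, then (2.2) shows that $w$ is a fixed point. This applies to $w=\alpha$.

A pair is balanced exactly when $P(Z_1Z_2>0)=1/2$. For gaussian $X$, this forces $Z_1,Z_2$ to be uncorrelated and hence independent. So all balanced pairs are fixed points, and $U'=0$. ∎

**Lemma 3.** *Let $\rho_Y$ be positive and continuous. For a fixed point $w$, put $v_i=A^{-1}u_i$ and $\lambda_\pm=|u_1\pm u_2|^2/4$, so that $\lambda_++\lambda_-=1$. Define*
$$\Lambda(w)=\bigl(\lambda_+k(v_1+v_2)+\lambda_-k(v_1-v_2)\bigr)\Bigl(\frac1{k(v_1)}+\frac1{k(v_2)}\Bigr).\tag{3.2}$$
*Then $w$ is a nondegenerate minimum of $V$ if $\Lambda(w)<1$, and a nondegenerate saddle if $\Lambda(w)>1$.*

**Proof.** Let $c=\rho_Y(b)+\rho_Y(b+\pi/2)$. By (2.1) and homogeneity,
$$\Lambda(w)=\frac c4\Bigl(\frac1{\rho_Y(w_1)}+\frac1{\rho_Y(w_2)}\Bigr).\tag{3.3}$$
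By (3.1), the Hessian of $V$ is
$$\begin{pmatrix}2\rho_Y(w_1)-c/2&-c/2\\-c/2&2\rho_Y(w_2)-c/2\end{pmatrix}.$$
Its quadratic form is positive at $(1,-1)$, and its determinant is $4\rho_Y(w_1)\rho_Y(w_2)(1-\Lambda(w))$. ∎

## 4 Geometry of the Source Distribution

We first translate condition (A) into a property of the angular density. For $t_1,t_2>0$, let
$$N(t)=1/k(\sqrt{t_1},\sqrt{t_2}).$$
This function is homogeneous of degree one. Its convexity in the subgaussian case is an instance of the inequality of Busemann (1949) and Ball (1988). We go through the classical proof because we need its equality case.

**Lemma 4.** *Under (A), the function $\sigma N$ is concave and is not constant on any segment of negative slope. Consequently, on $(0,\pi/2)$ the function $\sigma g$ is continuous, first strictly decreasing and then strictly increasing. One of the two parts may be empty.*

**Proof.** Put $\psi_i(x)=\rho_i(\sqrt x)$, $\Psi(t)=\psi_1(t_1)\psi_2(t_2)$, and
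$$K(t)=\frac1{N(t)}=\int_0^\infty\Psi(rt)\,dr.$$
If $\sigma=+1$, integrability of $\rho_i$ forces $\psi_i$ to be nonincreasing. Then $x\rho_i(x)\le1/2$, so $k$ is finite off the axes. If $\sigma=-1$, then $\psi_i$ is bounded by a decaying exponential. It is positive and continuous on an interval $(0,r_i)$, with $r_i\le\infty$, and zero beyond it. In both cases, dominated convergence shows that $K$ is finite, positive, and continuous.

Suppose that $K(t)=K(t')=1$, and let $\bar t=(t+t')/2$. We claim that
$$\sigma\,(1-K(\bar t))\ge0,\tag{4.1}$$
with strict inequality if $t_1\ne t_1'$ and $t_2\ne t_2'$. Write $u(r)=\Psi(rt)$, $v(r)=\Psi(rt')$, and $\bar u(r)=\Psi(r\bar t)$.

For $\sigma=+1$, we have $\bar u\le\sqrt{uv}\le(u+v)/2$, which gives (4.1). Equality forces $\log\psi_i$ to be affine between $rt_i$ and $rt_i'$ for every $r>0$. If both coordinates differ, both functions $\log\psi_i$ are therefore affine on $(0,\infty)$. Both sources are then gaussian, which is excluded.

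For $\sigma=-1$, let $x(p)$ and $y(p)$, $0<p<1$, be the quantile functions of the probability densities $u$ and $v$. Their derivatives are $\dot x=1/u(x)$ and $\dot y=1/v(y)$. Put $z=2xy/(x+y)$ and $\lambda=y/(x+y)$. Since $z\bar t=\lambda xt+(1-\lambda)yt'$, log-concavity gives
$$\bar u(z)\ge \dot x^{-\lambda}\dot y^{-(1-\lambda)}.$$
By the weighted inequality of arithmetic and geometric means,
$$\dot z=2\lambda^2\dot x+2(1-\lambda)^2\dot y\ge2\lambda^\lambda(1-\lambda)^{1-\lambda}\dot x^\lambda\dot y^{1-\lambda}.$$
Hence
$$K(\bar t)\ge\int_0^1\bar u(z)\dot z\,dp\ge\int_0^12\lambda^\lambda(1-\lambda)^{1-\lambda}\,dp\ge1.$$
Equality forces $\lambda\equiv1/2$, so that $x=y=z$, and then $u=v=\bar u$ almost everywhere. Comparing supports shows that the convex function $\max_i t_i/r_i$ has the same value at $t$, $\bar t$, and $t'$. It is thus constant on the segment. If both coordinates vary, this is possible only for $r_1=r_2=\infty$. Then $\bar u=\sqrt{uv}>0$ everywhere, and both sources are gaussian as before. This proves the claim.

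The set $\{\sigma N\ge\sigma\}$ is convex. Otherwise, a segment joining two of its points would contain a subsegment with $N=1$ at the ends and $\sigma N<\sigma$ inside, contrary to (4.1). Since $N$ is positive and homogeneous of degree one, it follows that $\sigma N$ is concave. The strict form of (4.1) excludes constancy on a segment of negative slope. The last assertion follows from $g(\theta)=1/N(\cos^2\theta,\sin^2\theta)$. ∎

We may multiply $S_2$ by a nonzero constant and divide the second column of $A$ by it. This preserves $X$, $\alpha$, the type of the sources, and orthogonality of the columns. The key step is to choose this constant separately for each competing pair $w$. Let $\tau$ denote the homeomorphism of $\mathbb R/\pi\mathbb Z$ induced by $A$.

**Lemma 5 (Adapted Coordinates).** *Let the sources have type $\sigma$, and let $w\ne\alpha$ be balanced. After rescaling $S_2$ and labeling the lines suitably,*
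$$w_1=\tau(a),\qquad w_2=\tau(a+\pi/2),\qquad 0<a\le\pi/4.$$
*There is a constant $m$ such that $f=\sigma(g-m)$ satisfies*
$$\int_0^af=\int_{\pi/2-a}^{\pi/2}f=0.\tag{4.2}$$
*There are $\theta_1\in(0,a)$ and $\theta_2\in(\pi/2-a,\pi/2)$ such that*
$$f>0\ \text{ on }[0,\theta_1)\cup(\theta_2,\pi/2],\qquad f<0\ \text{ on }(\theta_1,\theta_2).\tag{4.3}$$
*If the sources have the same law up to scale, then they are identically distributed in these coordinates, and $f$ is $\pi/2$-periodic and strictly decreasing on $(0,\pi/4]$.*

**Proof.** Both $w$ and $\alpha$ are balanced and $F$ is strictly increasing, so their points alternate on the circle. The lines $\tau^{-1}(w_i)$ therefore have finite nonzero slopes of opposite signs. Rescale $S_2$ so that the product of the slopes is $-1$. The lines then have angles $a$ and $a+\pi/2$ with $0<a<\pi/2$. Changing the sign of $S_2$ replaces $a$ by $\pi/2-a$, so we may take $a\le\pi/4$.

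Balance says that $\int_a^{a+\pi/2}g=\int_0^{\pi/2}g$. By the symmetries of $g$, this is
$$\int_0^ag=\int_{\pi/2-a}^{\pi/2}g.\tag{4.4}$$
Writing the common value as $am$ gives (4.2).

Suppose that $S_2$ has the law of $cS_1$, with $c>0$. Then $R=|S_2/(cS_1)|$ has the same law as $1/R$, and (4.4) reads
$$P(R<c^{-1}\tan a)=P(R<c\tan a).$$
Hence $c=1$, and $g$ is symmetric about $\pi/4$. Together with lemma 4 or condition (B), this proves the last assertion.

In all cases, then, $f$ is continuous on $(0,\pi/2)$, first strictly decreasing and then strictly increasing. By (4.2), it has a zero in each of $(0,a)$ and $(\pi/2-a,\pi/2)$. This gives (4.3). ∎

## 5 Correctness of FastGeo

We can now compare $\alpha$ with every other fixed point, however many there are.

**Theorem 1.** *Let the sources have type $\sigma$, and let $A$ be any invertible matrix. Every balanced pair $w\ne\alpha$ satisfies*
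$$\sigma\bigl(H(\alpha)-H(w)\bigr)>0\qquad\text{and}\qquad\sigma\bigl(V(w)-V(\alpha)\bigr)>0.$$
*In particular, FastGeo returns $\alpha$. If $\sigma=+1$, then $\alpha$ is stable and is the unique global minimizer of $V$. If $\sigma=-1$, then $\alpha$ is unstable and has the largest energy of all fixed points.*

**Proof.** Use the coordinates of lemma 5.

*The inequality for $H$.* Put $j(\theta)=|Ae(\theta)|^2/|\det A|$. By (2.1), $\rho_Y(\tau(\theta))=g(\theta)j(\theta)$. The sum $j(\theta)+j(\theta+\pi/2)$ does not depend on $\theta$, so the constant $m$ cancels, and
$$\sigma\bigl(H(\alpha)-H(w)\bigr)=f(0)j(0)+f(\tfrac\pi2)j(\tfrac\pi2)-f(a)j(a)-f(\tfrac\pi2-a)j(\tfrac\pi2+a).$$
By (4.3), all four contributions are positive.

*The inequality for $V$.* For $0\le\theta\le\pi/2$, put $p=\tau(\theta)$, $p'=\tau(-\theta)$, and
$$D(\theta)=d(p,w)+d(p',w)-d(p,\alpha)-d(p',\alpha).$$
Then $V(w)-V(\alpha)=\int_0^{\pi/2}Dg$. If $S$ is replaced by a standard gaussian vector and $A$ is kept, then $g$ becomes constant and both $w$ and $\alpha$ remain balanced. Lemma 2 therefore gives $\int_0^{\pi/2}D=0$. Hence
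$$\sigma\bigl(V(w)-V(\alpha)\bigr)=\int_0^{\pi/2}Df.\tag{5.1}$$

By (2.2), the points $p$ and $p'$ lie in the same receptive field of $\alpha$, on opposite sides of the corresponding $\alpha_i$. Since that field has length $\pi/2$,
$$D(\theta)=d(p,w)+d(p',w)-d(p,p').$$
The points $p,p'$ divide the circle into the arc $J=\tau([-\theta,\theta])$ and the complementary closed arc $J'$. We distinguish three ranges of $\theta$.

1. *On $[a,\pi/2-a]$, we have $D\le0$.* Here $w_1\in J$ and $w_2\in J'$. So the shorter arc contains some $w_i$, and $d(p,w_i)+d(p',w_i)=d(p,p')$.

2. *On $[0,a]$, the function $D$ is nonincreasing.* As long as $J$ has length at most $\pi/2$, the distance $d(p,p')$ grows by the total displacement of $p$ and $p'$. The sum $d(p,w)+d(p',w)$ cannot grow by more. Once $J$ is longer, the shorter arc is $J'$. It contains both $w_1$ and $w_2$, so $D$ has the constant value $-d(w_1,w_2)$.

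3. *On $[\pi/2-a,\pi/2]$, the function $D$ is nondecreasing.* Now $J$ contains both $w_i$. Apply the preceding argument with $J$ and $J'$ exchanged, letting $\theta$ decrease from $\pi/2$.

By (4.2), the right side of (5.1) equals
$$\int_0^a\bigl(D-D(\theta_1)\bigr)f+\int_a^{\pi/2-a}Df+\int_{\pi/2-a}^{\pi/2}\bigl(D-D(\theta_2)\bigr)f.$$
By (4.3), all three integrands are nonnegative. The first integral is positive, because $D$ is continuous and $D(0)=2d(\alpha_1,w)>0\ge D(a)$. This proves the inequality.

The remaining assertions follow from lemma 1: all fixed points and all global minimizers are balanced, and there are balanced pairs arbitrarily close to $\alpha$. ∎

For $\sigma=+1$, this gives a consistent estimator that needs neither whitening nor moments. The empirical energies $n^{-1}\sum_{i\le n}d(Y_i,w)$ are uniformly Lipschitz in $w$, so almost surely they converge uniformly to $V$. Their minimizers therefore converge to $\alpha$.

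The sign $\sigma$ has to be supplied to any method that sees only $Y$. Identical Laplace sources have $k(s)\propto\|s\|_1^{-2}$, identical uniform sources have $k(s)\propto\|s\|_\infty^{-2}$, and these kernels differ only by a rotation.

## 6 Number and Stability of the Fixed Points

If the data are whitened, then $A\,\mathrm{Cov}(S)^{1/2}$ is an orthogonal matrix, so the columns of $A$ are orthogonal. This is the only consequence of whitening that we use.

**Theorem 2.** *Let the sources have type $\sigma$, and assume one of the following:*

*(a) The columns of $A$ are orthogonal.*

*(b) The sources have the same law up to scale.*

*Then there are exactly two fixed points, $\alpha$ and $\tilde\alpha$. For $\sigma=+1$, $\alpha$ is stable and $\tilde\alpha$ is unstable. For $\sigma=-1$, the reverse holds. In case (a), the borders of the receptive fields of $\tilde\alpha$ are $\alpha_1$ and $\alpha_2$. If $\rho_Y$ is positive and continuous, then $\Lambda\ne1$ at both fixed points.*

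**Proof.** Let $w\ne\alpha$ be a fixed point, and use the coordinates of lemma 5. The vectors $v_i=A^{-1}u_i$ are then orthogonal. By (2.2), the field of $w_1$ is $\tau([a-\delta,a+\delta])$, where $\delta=\arctan(|v_2|/|v_1|)\in(0,\pi/2)$.

Let $\Phi(\theta)=\int_0^\theta f$. This function is odd, and $\Phi(a)=0$. The median condition $\int_{a-\delta}^ag=\int_a^{a+\delta}g$ thus becomes
$$\Phi(\delta-a)=\Phi(\delta+a).\tag{6.1}$$

*Case (a).* The two borders are antipodal on $\mathbb R/\pi\mathbb Z$, and so are $\alpha_1$ and $\alpha_2$. Suppose that the borders differ from $\alpha$. Then each open field contains exactly one $\alpha_i$. Since $a\le\pi/4$, this means
$$a<\delta<\pi/2-a.$$
By (4.2) and (4.3), $\Phi\ge\Phi(a)$ on $[0,a]$, the function $\Phi$ is strictly decreasing on $[a,\pi/2-a]$, and $\Phi\le\Phi(\pi/2-a)$ on $[\pi/2-a,\pi/2]$. Put
$$x=\max(\delta-a,\,a),\qquad y=\min(\delta+a,\,\pi/2-a).$$
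Then $a\le x<y\le\pi/2-a$, and
$$\Phi(\delta-a)\ge\Phi(x)>\Phi(y)\ge\Phi(\delta+a),$$
which contradicts (6.1). So the borders are $\alpha_1,\alpha_2$, and $a=\delta=\pi/4$. By lemma 1, a balanced pair is determined by its borders. Hence $w$ is unique.

*Case (b).* The function $f$ is even, $\pi/2$-periodic, and strictly decreasing on $(0,\pi/4]$. Suppose that $a<\pi/4$. Among the arcs of length $2a$ in $\mathbb R/\frac\pi2\mathbb Z$, the arc $[-a,a]$ is then the only one that maximizes the integral of $f$. Therefore
$$\int_{\delta-a}^{\delta+a}f<\int_{-a}^af=0,$$
which contradicts (6.1). So $a=\pi/4$. With the sources scaled to be identically distributed, $w$ consists of the lines through $A(1,\pm1)^\top$. Again $w$ is unique.

*Existence and stability.* The periodic function $U$ has at least two critical points, so there are exactly two fixed points. One is the unique global minimizer of $V$ and is stable. The other is the unique maximizer of $U$ and is unstable. Theorem 1 tells which of them is $\alpha$.

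*Nondegeneracy.* At $\tilde\alpha$ we have $a=\pi/4$ and $v_1\perp v_2$, so (3.2) gives
$$\Lambda(\tilde\alpha)=\frac{\lambda_+g(\pi/4+\delta)+\lambda_-g(\pi/4-\delta)}{g(\pi/4)},$$
up to an exchange of $\lambda_+$ and $\lambda_-$. Moreover, $f(\pi/4\pm\delta)>f(\pi/4)$. In case (a) this follows from $\delta=\pi/4$ and (4.3), and in case (b) from the shape of $f$. Hence $\Lambda(\tilde\alpha)\ne1$.

At $\alpha$ we may take $v_1=(p,0)$ and $v_2=(0,q)$ with $p,q>0$. Under (A),
$$\Lambda(\alpha)=\frac{N(p^2,0)+N(0,q^2)}{N(p^2,q^2)}.$$
If this were $1$, the concave function $\sigma N$ would be affine on the segment from $(2p^2,0)$ to $(0,2q^2)$. By homogeneity, $N$ would be a linear form with positive coefficients, contrary to lemma 4. Under (B), scale so that $\rho_1=\rho_2$. Then $\Lambda(\alpha)=g(\arctan(q/p))/g(0)\ne1$. ∎

## 7 Convergence of the Online Algorithm

To exclude convergence to a saddle, we use the following special case of theorem 2.2.4 of Raimond and Tarrès (2023). Results of this kind originate with Pemantle (1990) and Brandière and Duflo (1996).

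**Lemma 6 (Raimond and Tarrès).** *Let $Z(t+1)=Z(t)+\eta(t)\bigl(h(Z(t))+\zeta(t+1)\bigr)$ in $\mathbb R^n$, with learning rates as in section 2 and uniformly bounded martingale differences $\zeta$. Suppose that $h$ has a Lipschitz Jacobian near a zero $z^*$, and that $Dh(z^*)$ has an eigenvalue with positive real part. Suppose also that on the event $\{Z(t)\to z^*\}$, the conditional covariances of $\zeta$ are eventually bounded below by a positive multiple of the identity. Then this event has probability zero.*

The rest is the standard descent argument for stochastic gradients. Some care is needed because the two lines can meet and cross.

**Theorem 3.** *Let $\rho_Y$ be positive and Lipschitz, and let $\Lambda\ne1$ at every fixed point. Then from every initial pair, $W(t)$ converges almost surely to a stable fixed point.*

**Proof.** Let $G$ be a primitive of $F$, and define on all of $\mathbb R^2$
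$$\tilde V(w)=2G(w_1)+2G(w_2)-2G(b-\pi/2)-2G(b)-w_2+\text{const}.$$
Its gradient is $-h$, which is Lipschitz. Choose the constant so that $\tilde V=V$ on the strip $w_1\le w_2\le w_1+\pi$.

Represent $W(t)$ with $0\le w_2-w_1\le\pi/2$. If $w_1=w_2$, call the moving line $w_1$ when it moves down and $w_2$ when it moves up, so that (3.1) still gives the expected step. Once $\eta(t)<\pi/2$, the updated point $w'$ either lies in the strip or has $0<w_1'-w_2'<\pi/2$. In the latter case,
$$V(w')=\tilde V(w_2',w_1')=\tilde V(w')-(w_1'-w_2')\le\tilde V(w').$$
Taylor's formula for $\tilde V$ therefore gives, for a constant $C$ and all large $t$,
$$E\bigl[V(W(t+1))\mid W(t)\bigr]\le V(W(t))-\eta(t)|h(W(t))|^2+C\eta(t)^2.$$
Taking expectations and summing shows that $\sum\eta(t)|h(W(t))|^2<\infty$ almost surely.

Relabeling the lines exchanges $h_1$ and $h_2$, so $|h|$ is a Lipschitz function of the unordered pair. Thus $|h(W(t))|$ changes by $O(\eta(t))$ in one step. Its lower limit is zero because $\sum\eta(t)=\infty$. For fixed $\varepsilon>0$, every sufficiently late passage from below $\varepsilon$ to above $2\varepsilon$ adds at least a fixed positive amount to the convergent series. Hence $|h(W(t))|\to0$.

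The zeros of $h$ are nondegenerate, so by compactness they are finite in number. Since the steps tend to zero, $W(t)$ converges to one of them.

Finally, label the two lines permanently and lift the process to $\mathbb R^2$. Each saddle has countably many lifts. At each lift, $Dh=-\nabla^2V$ has a positive eigenvalue, and $Dh$ is Lipschitz nearby. The step divided by $\eta(t)$ has conditional covariance $\mathrm{diag}(p_1,p_2)-hh^\top$, where $p_i$ is the probability of the $i$th field. This tends to a positive definite matrix at a fixed point. By lemma 6, the limit is almost surely not a saddle. ∎

Theorems 2 and 3 together give the corrected form of both conjectures, with convergence included.

**Theorem 4.** *Let the sources have type $\sigma$. Suppose that the data are whitened or, more generally, that (a) or (b) of theorem 2 holds. Let $\rho_Y$ be positive and Lipschitz. Then geometric ICA has exactly two fixed points, and from every initial pair, almost surely,*
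$$W(t)\to\alpha\quad\text{if }\sigma=+1,\qquad W(t)\to\tilde\alpha\quad\text{if }\sigma=-1.$$
*For whitened data and $\sigma=-1$, the borders of the receptive fields converge to $\alpha$.*

Under (A), the condition on $\rho_Y$ is mild. For $\sigma=+1$, it holds if both densities are Lipschitz and have finite variance. Indeed, $k$ is then positive, the function $x\mapsto k(1,x)$ has Lipschitz constant at most $\mathrm{Lip}(\rho_2)\,ES_1^2$, and the same argument applies to $k(x,1)$.

For $\sigma=-1$, it holds whenever the sources are unimodal. By dominated convergence, $N$ extends positively and continuously to the axes, and by unimodality it is nondecreasing in each variable. So the convex function $n(x)=N(x,1-x)$ satisfies $n(x)\ge\max\{(1-x)n(0),\,xn(1)\}$. Its slopes at $0$ and $1$ are therefore finite, and it is Lipschitz.

## 8 Counterexamples

A classical example already contradicts conjecture 1 of TJPL. Laha (1958) observed that two independent variables with density $\sqrt2/(\pi(1+x^4))$ have a standard Cauchy ratio. With these sources and $A=I$, the line $Y$ is uniformly distributed, and every orthogonal pair is a fixed point. This example is degenerate and has no fourth moment. The next theorem shows that both conjectures also fail nondegenerately, for smooth sources with light tails.

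**Theorem 5.** *For every odd $\nu\ge1$, there is a smooth, even, log-concave, nongaussian density $\rho$ with the following property. For $\rho_1=\rho_2=\rho$ and $A=I$, there are exactly $2\nu$ fixed points, of which $\nu$ are nondegenerate minima of $V$ and $\nu$ are nondegenerate saddles. The sign of the excess kurtosis and the stability of $\alpha$ can be prescribed independently.*

**Proof.** For $j\ge1$, obtain $P_j$ from the Chebyshev polynomial $T_{2j}$ by dividing the coefficient of $x^{2i}$ by $2^ii!$. Then $P_j$ is even, has a positive leading coefficient, and satisfies
$$\int_0^\infty P_j(r\cos\theta)e^{-r^2/2}r\,dr=\cos2j\theta.\tag{8.1}$$
Averaging over $\theta$ gives $\int P_j\gamma=0$, where $\gamma$ is the standard gaussian density. For $\beta\in\{\pm1\}$ and $\mu\in\mathbb R$, set
$$P=\beta P_{2\nu}+\mu P_3+P_{2\nu+3},\qquad \rho=(1+\varepsilon P)\gamma.$$
The polynomial $P$ is bounded below, and $P''-P$ is bounded above. So for small $\varepsilon>0$, $\rho$ is a positive density with
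$$(\log\rho)''\le-1+\frac{\varepsilon P''}{1+\varepsilon P}<0.$$

Let $H_2,H_4$ be the monic Hermite polynomials for $\gamma$. The fourth cumulant of $\rho$ is
$$\int H_4\rho-3\Bigl(\int H_2\rho\Bigr)^2=\varepsilon\int H_4P\gamma+O(\varepsilon^2).$$
Since $P_3=\frac23x^6-6x^4+9x^2-1$, we have $\int H_4P_3\gamma=\int P_3^{(4)}\gamma=96$. For either $\beta$, we can thus fix $\mu$ so that the kurtosis has the desired sign for all small $\varepsilon$.

Replacing $\cos\theta$ by $\sin\theta$ on the left of (8.1) multiplies the result by $(-1)^j$. The terms with odd index therefore cancel to first order:
$$\pi\rho_Y(\theta)=1+2\beta\varepsilon\cos4\nu\theta+\varepsilon^2T(\theta),$$
where $T$ is a fixed trigonometric polynomial. The density $\rho_Y$ has period $\pi/2$, so the balanced pairs are $\{x,x+\pi/2\}$. At such a pair,
$$h_1=\int_0^{\pi/4}\bigl(\rho_Y(x+t)-\rho_Y(x-t)\bigr)dt=-\frac{2\beta\varepsilon}{\pi\nu}\sin4\nu x+O(\varepsilon^2),$$
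with the error measured in $C^1$. For small $\varepsilon$, there are exactly $2\nu$ zeros modulo $\pi/2$. They are $x_j=j\pi/(4\nu)+O(\varepsilon)$ for $0\le j<2\nu$, and $x_0=0$ corresponds to $\alpha$. By (3.3), at the $j$th zero,
$$\Lambda=\frac{\rho_Y(x_j+\pi/4)}{\rho_Y(x_j)}=1-4\beta(-1)^j\varepsilon+O(\varepsilon^2).$$
By lemma 3, minima and saddles alternate, and $\alpha$ is stable exactly when $\beta=1$. ∎

In particular, take $\nu=1$, $\beta=-1$, and positive kurtosis. By symmetry, the second fixed point is $\{\pi/4,3\pi/4\}$. By theorem 3, the online algorithm converges to it almost surely. Both learned directions are then off by $45^\circ$, although the sources are identically distributed, symmetric, unimodal, and of positive kurtosis.

Our last result shows that the alternative (a) or (b) cannot be dropped from theorem 2.

**Theorem 6.** *There are two nongaussian sources, each a finite gaussian scale mixture, and an invertible matrix $A$ for which geometric ICA has a stable fixed point other than $\alpha$.*

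**Proof.** Let $x=1/20$, $y=1/2$, $v_1=(1,1)^\top$, $v_2=(-x,y)^\top$, and $A=(v_1|v_2)^{-1}$. The pair $w=\{0,\pi/2\}$ differs from $\alpha$. By (2.1), it is a fixed point exactly when both of the following integrals vanish:
$$\begin{aligned}I_1(k)&=\int_0^1\bigl(k(v_1+tv_2)-k(v_1-tv_2)\bigr)dt,\\ I_2(k)&=\int_0^1\bigl(k(v_2+tv_1)-k(v_2-tv_1)\bigr)dt.\end{aligned}$$

Gaussian sources with variances $1$ and $c^2$ have the kernel $1/(\pi c(s_1^2+s_2^2/c^2))$. Consider any finite positive combination of reciprocals of positive definite diagonal quadratic forms. Up to a constant factor, it is the kernel of a gaussian $S_1$ and a finite scale mixture $S_2$. The factor affects neither the equations $I_i=0$ nor $\Lambda$. We construct such a combination with $I_1=I_2=0$ and $\Lambda<1$.

Let $Q(s)=(ys_1^2+xs_2^2)/(x+y)$. Then $Q(z_1v_1+z_2v_2)=z_1^2+xyz_2^2$, so the kernel $1/Q$ has $I_1=I_2=0$ and $\Lambda=1$. Next, let
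$$k_1(s)=\frac1{s_1^2+\varepsilon_1s_2^2},\qquad k_2(s)=\frac1{s_2^2+\varepsilon_2s_1^2}.$$
As $\varepsilon_1,\varepsilon_2\downarrow0$,
$$I_1(k_1)\to\frac{2x}{1-x^2},\quad I_2(k_1)\to+\infty,\quad I_1(k_2)\to-\frac{2y}{1-y^2},\quad I_2(k_2)\to-\infty.$$
The infinite limits arise because $v_2+tv_1$ meets the axis $s_1=0$ at $t=x$, and $v_2-tv_1$ meets the axis $s_2=0$ at $t=y$.

Both ratios $I_2(k_i)/I_1(k_i)$ are continuous for small $\varepsilon_i$ and tend to $+\infty$. We can therefore choose arbitrarily small $\varepsilon_1,\varepsilon_2$ that make them equal. The positive combination
$$k_*=\frac{2k_1}{I_1(k_1)}-\frac{2k_2}{I_1(k_2)}$$
then has $I_1=I_2=0$. Off the axes, it tends to $19.95/s_1^2+1.5/s_2^2$ as $\varepsilon_1,\varepsilon_2\to0$.

For the kernel $1/Q+\mu k_*$ with $\mu\ge0$, the pair $w$ is a fixed point. Here $\lambda_\pm=1/2$, and (3.2) gives
$$\frac{d\Lambda}{d\mu}\Big|_{\mu=0}=\frac{1+xy}2\bigl(k_*(v_1+v_2)+k_*(v_1-v_2)\bigr)-\frac{k_*(v_1)+x^2y^2k_*(v_2)}{1+xy}.$$
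In the limit, $k_*(v_1+v_2)<22.8$, $k_*(v_1-v_2)<24.1$, $k_*(v_1)=21.45$, and $k_*(v_2)=7986$. The first term is thus below $24.1$, and the subtracted term exceeds $25.7$. Fix $\varepsilon_1,\varepsilon_2$ so that the derivative is negative, and then take $\mu>0$ small. By lemma 3, $w$ is a nondegenerate minimum of $V$.

It remains to make $S_1$ nongaussian. Mix into its law a centered gaussian of another variance, with a small weight. This changes $\rho_Y$ by a uniformly small amount, and hence changes $V$ by a small amount in $C^2$ near $w$. The nondegenerate minimum persists. ∎

In this example $\alpha$ is stable too, so $U$ has two strict local minima and there are at least four fixed points. By theorem 1, FastGeo still selects the right one.

## 9 Conclusion

Symmetry, unimodality, and kurtosis determine neither the number nor the stability of the fixed points of geometric ICA. For strongly supergaussian or strongly subgaussian sources, FastGeo is correct with every mixing matrix. After whitening there are exactly two fixed points, and for a positive Lipschitz angular density the online algorithm recovers the mixing directions almost surely. Theorem 6 shows that whitening can be necessary for this uniqueness when the sources differ in shape.

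Like the fixed-point theorems of TJPL, these results concern two sources. We have not treated higher dimensions, pairs with one source from each class, or the discretization error of FastGeo.
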